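# The Cost of a Spectral Graph Filter: Cayley Filter Banks and a Matching Reduction from Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral graph networks use polynomial, Cayley and general rational filters in the hope of selecting narrow frequency bands at linear cost. We ask how fast a given frequency response can be applied by *any* algorithm. Consider a bounded response $g$ and an accuracy $\epsilon$, with the Lipschitz constant and $1/\epsilon$ polynomially bounded. Let $Q$ be the polynomial degree needed to approximate $g$ on the worst octave of the spectrum. On undirected graphs with $m$ edges and polynomially bounded weights, a bank of Cayley filters applies $g$ to accuracy $O(\epsilon)$ in time $\tilde O(mQ)$.

Our main theorem is a converse that holds for each individual $g$. Polylogarithmically many applications of $g$ on weighted graphs of bounded degree, at accuracy $\epsilon/\mathrm{polylog}$, solve any linear system with boundedly many nonzeros per row and column and condition number $Q/\mathrm{polylog}$. For $Q$ up to the number of vertices, Cayley banks therefore have the optimal time exponent for all responses if and only if Krylov iteration has the optimal exponent for sparse linear systems. The latter is an unproved hypothesis, and the equivalence allows a polylogarithmic change of accuracy. The reduction extends to unweighted graphs for octaves away from the ends of the spectrum. For general sparse symmetric matrices, it holds with the Chebyshev degree in place of $Q$.

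## 1 Introduction

The basic operation of spectral learning on graphs is the map $\mathbf f\mapsto g(\boldsymbol\Delta)\mathbf f$, where $\boldsymbol\Delta$ is a graph Laplacian and $g$ is a frequency response. Diagonalizing $\boldsymbol\Delta$ is too expensive on large graphs, so architectures restrict $g$ to a class that can be applied quickly.

Levie, Monti, Bresson and Bronstein [1] observed that polynomials resolve clusters of eigenvalues poorly, and looked for filters that are both narrow in frequency and linear in cost. Their answer was the class of Cayley filters, whose zoom parameter magnifies part of the spectrum. However, their linear complexity bound assumes that the Jacobi iteration converges at a fixed rate, and this rate deteriorates as the zoom grows. It also leaves open whether another class of filters, or an entirely different algorithm, could be more selective at the same cost. In this paper we address both points, for each response separately.

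### 1.1 Related work

Spectral graph networks were introduced in [2] and implemented with Chebyshev polynomials in [3]. General rational (ARMA) graph filters were studied in [4]. The Laplacian solvers of Spielman and Teng [5] led to nearly linear time algorithms for particular responses, such as the heat kernel [6] and fractional powers [7]. Our upper bound follows this line of work.

The closest precursor of our lower bound is due to Sachdeva and Vishnoi [8], who reduced positive definite inversion to one specific matrix function, the exponential. A reduction in the other direction, from spectral projection to linear systems, appears in [9]. Kyng and Zhang [10] showed that slight generalizations of Laplacian systems are as hard as arbitrary linear systems. They fix the function and enlarge the class of matrices, whereas we keep ordinary Laplacians and vary the function.

Approximation degree is known to govern complexity in other settings. Montanaro and Shao [11] bound the query complexity of one entry of a matrix function by its approximate degree. Their bounds count accesses to the matrix, so they do not give superlinear lower bounds for an algorithm that reads the whole graph. Alman, Chu, Schild and Song [12] classify kernels that are applied entrywise to distances. For linear systems, Krylov methods are optimal in the number of matrix-vector products [13], but no corresponding lower bound on running time is known.

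Our proofs borrow several devices:

- averaging of central differences, from the Jackson–Stechkin inequality [14];
- isolating an eigenvector by random evolution times [15], which we adapt to an arbitrary function;
- solving a system by projecting on the kernel of an augmented matrix [16];
- the binary tree of partial norms [17];
- the double cover of a signed graph [18].

### 1.2 Main contribution

We associate with a response $g$ its *selectivity* $Q_\epsilon(g)$. Up to logarithmic factors, this is the order of the best bank of Cayley filters for $g$ (Proposition 3). Such a bank can be applied in time $\tilde O(mQ_\epsilon(g))$, even for polynomially large zoom (Theorem 4). These two statements combine known techniques.

The main result is Theorem 5, an unconditional reduction showing that *every* response of selectivity $Q$ can be turned into a solver for sparse linear systems of condition number about $Q$. The response is only assumed bounded, with polynomially bounded Lipschitz constant. The reduction loses logarithmic factors, and it works at low accuracy as well as high.

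Under the hypothesis that Krylov iteration is optimal for sparse systems, this determines the time exponent of every such response with $Q\le n$ on weighted graphs of bounded degree. The hypothesis is also necessary for that conclusion (Corollary 6). Theorems 8 and 9 treat unweighted graphs and general sparse matrices.

### 1.3 Notation

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf A\|_\infty$ for the largest absolute row sum.

Throughout, $N$ is a sufficiently large integer that bounds the parameters of the problem, $L=\lceil\log_2N\rceil$, and $\tilde O$ hides powers of $L$. The tolerance satisfies $1/N\le\epsilon\le1/2$. Constants may depend on the sparsity bound $d$, but never on $g$. We have not optimized powers of $L$. All proofs are deferred to the appendices.

## 2 Spectral filtering and its cost

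### 2.1 Spectral graph theory

We consider undirected graphs with $n\le N$ vertices, $m$ edges, no isolated vertices, and edge weights in $[N^{-5},N^5]$. Let $\mathbf W$ be the adjacency matrix and $\mathbf D$ the matrix of weighted degrees. The symbol $\boldsymbol\Delta$ stands for either the normalized Laplacian $\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, or the unnormalized Laplacian $\mathbf D-\mathbf W$ of a graph scaled to have weighted degrees at most one. In both cases the spectrum lies in $[0,2]$.

A *response* is an $N$-Lipschitz function $g:[0,2]\to[-1,1]$. To *apply $g$ with accuracy $\epsilon'$* is to return, given a graph and a signal $\mathbf f$, a vector within $\epsilon'\|\mathbf f\|$ of $g(\boldsymbol\Delta)\mathbf f$.

Time counts arithmetic operations, square roots and comparisons. Algorithms may be randomized, with success probability $2/3$. They may use a table of polynomial size that depends on the response and the size parameters, but not on the input. Trained filter coefficients are an example of such a table. We denote by $T_d(g,n,\epsilon')$ the least time needed to apply $g$ with accuracy $\epsilon'$ on all graphs with at most $n$ vertices and at most $d$ neighbors per vertex.

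### 2.2 ChebNet and CayleyNet

For a closed interval $I$, let $\deg_\epsilon(g;I)$ be the least integer $q\ge1$ such that $g$ is uniformly within $\epsilon$ of a polynomial of degree at most $q$ on $I$. The *Chebyshev degree* is
$$P_\epsilon(g)=\deg_\epsilon(g;[0,2]).$$
ChebNet applies $g$ with accuracy $\epsilon$ in time $O(mP_\epsilon(g))$. By Jackson's theorem, $P_\epsilon(g)=O(N/\epsilon)\le N^3$.

A *Cayley polynomial* [1] of order $r$ and zoom $h>0$ is a function
$$c_0+2\,\mathrm{Re}\sum_{j=1}^r c_j\,\mathcal C(h\lambda)^j,\qquad \mathcal C(t)=\frac{t-i}{t+i},$$
with $c_0$ real. If $h\lambda=\tan(\theta/2)$, then $\mathcal C(h\lambda)=-e^{i\theta}$. Cayley polynomials are therefore exactly the real trigonometric polynomials in $\theta$.

### 2.3 Sparse linear systems

A *$(d,n,\kappa)$-system* is a square real system $\mathbf A\mathbf x=\mathbf b$ of dimension at most $n$, with at most $d$ nonzeros in each row and column, $\|\mathbf A\|\le1$ and $\|\mathbf A^{-1}\|\le\kappa$. No symmetry or diagonal dominance is assumed. Let $S_d(n,\kappa)$ be the least time needed to find $\mathbf x$ with relative error $1/n$.

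Conjugate gradients on the normal equations takes time $O(n\kappa\log(n\kappa))$. We know of no polynomially faster worst-case method for $\kappa\le n$. Beyond that range, nearly quadratic time suffices, even in bit operations [19]. The following statement is used only in Corollary 6 and its consequences.

**Krylov hypothesis.** There is a constant $d$ such that, for every $\delta>0$, all large $n$ and all $1\le\kappa\le n$,
$$S_d(n,\kappa)\ge n^{1-\delta}\kappa .$$

## 3 Cayley filter banks

We allow several zooms at once, aimed at either end of the spectrum.

**Definition 1.** A *Cayley bank* is a finite sum of Cayley polynomials in $\lambda$ and Cayley polynomials in $2-\lambda$, each with its own zoom.

### 3.1 Analytic properties

The relevant measure of a response is local in frequency.

**Definition 2 (Selectivity).** An *octave* is a closed interval $I\subset(0,2)$ with $0<|I|\le\operatorname{dist}(I,\{0,2\})$. The *selectivity* of $g$ is
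$$Q_\epsilon(g)=\max_{I\text{ an octave}}\deg_\epsilon(g;I).$$

Near zero, the largest octaves are the intervals $[a,2a]$. Selectivity thus measures the width of a feature relative to its frequency, like the quality factor of a resonator. Clearly $Q_\epsilon(g)\le P_\epsilon(g)$.

### 3.2 Spectral zoom

Selectivity describes what can be gained by zooming.

**Proposition 3.** Let $g$ be a response.

(a) It is within $2\epsilon$, on $[0,2]$, of a bank of $O(L)$ Cayley polynomials of order $O(Q_\epsilon(g)L^2)$ with coefficients $O(1)$. The zooms lie on a geometric grid in $[1,2N^2]$ that does not depend on $g$.

(b) Conversely, suppose that $g$ is within $\epsilon$ of a Cayley bank with orders at most $r$, arbitrary zooms, and coefficients of total modulus $N^{O(1)}$. Then $Q_{2\epsilon}(g)=O(r+L)$.

### 3.3 Numerical properties

On graphs with unit weighted degrees, an order $r$ Cayley filter computed with $K$ Jacobi iterations is a polynomial of degree at most $(K+1)r$. It therefore cannot outperform the best polynomial with the same number of neighbor exchanges. A Laplacian solver removes this obstacle, at the price of nonlocal computation.

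**Theorem 4.** Every response $g$ can be applied with accuracy $3\epsilon$ in time $\tilde O(mQ_\epsilon(g))$, using the bank of Proposition 3(a).

### 3.4 Complexity

One might hope that some responses of high selectivity have a special structure that makes them cheap. The next theorem shows that any such shortcut would also speed up the solution of sparse linear systems.

**Theorem 5.** For every $d$ there is $c>0$ such that the following holds for all large $N$. Let $g$ be any response, let $n\le N$, and let
$$1\le\kappa\le c\,Q_\epsilon(g)/L^4 .$$
Then every $(d,n,\kappa)$-system can be solved to relative error $1/N$, with probability at least $1-1/N$, using $\tilde O(n)$ operations and $O(L^5)$ calls to any procedure that applies $g$ with accuracy $c\epsilon/L^4$.

The calls are made on weighted graphs with $O(n)$ vertices, at most $d+6$ neighbors per vertex, and all weighted degrees equal to one. Apart from these calls, the reduction depends on $g$ only through $O(1)$ stored numbers.

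The two Laplacians coincide on these graphs. The procedure may be nonlinear and its errors may be adversarial, so the theorem also covers learned approximations that meet the accuracy guarantee.

The idea of the proof is as follows. If $g$ has high degree on an octave, then a normalized finite difference of $g$ is bounded on a long interval and changes by a constant over a very short one. Products of random dilations of this feature suppress all nonzero eigenvalues of a sparse matrix and preserve its kernel. An approximate kernel projection gives a rough solution of a linear system, and iterative refinement makes it accurate.

**Corollary 6.** The Krylov hypothesis is equivalent to the following statement. There is $d'$ such that, for every integer $C\ge1$, every $\delta>0$ and all large $n$, with $N=n^C$, every response and tolerance with $Q_\epsilon(g)\le n$ satisfy
$$T_{d'}\big(g,n,\epsilon/\log^5n\big)\ \ge\ n^{1-\delta}\,Q_\epsilon(g). \tag{1}$$

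Theorem 4 gives the matching upper bound $T_{d'}(g,n,3\epsilon)=\tilde O(nQ_\epsilon(g))$. In particular, assume the hypothesis and consider weighted graphs of bounded degree. Then a family of responses can be applied in time $n^{1+o(1)}$ at every inverse polynomial accuracy exactly when, at every such accuracy, it is approximated by Cayley banks of total order $n^{o(1)}$ with polynomially bounded coefficients.

The next consequence needs no hypothesis. It is a completeness statement of the kind proved in [10].

**Corollary 7.** Fix $0<\gamma\le1$ and $a\ge1$. Let $g_N$ be responses with $Q_{1/N}(g_N)\ge N^\gamma$ for all large $N$. If $T_{d+6}(g_N,n,N^{-2})=\tilde O(n^a)$ uniformly for $n\le N$, then
$$S_d(n,\kappa)=O\big(n^a\log^{O(1)}(2n\kappa)\big)\qquad\text{for all }n,\kappa .$$

### 3.5 Unweighted graphs

Away from the ends of the spectrum, the reduction does not need finely tuned weights.

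**Theorem 8.** Let $I$ be an octave at distance at least $\eta$ from $\{0,2\}$. Theorem 5 holds with $\deg_\epsilon(g;I)$ in place of $Q_\epsilon(g)$, and with all calls made on normalized Laplacians of simple, unweighted, regular graphs. These graphs have degree $O(L/\eta)$ and $O(nL^2/\eta)$ vertices, and the additional time is $\tilde O(n/\eta^2)$.

### 3.6 Cayley vs Chebyshev

The speedup in Theorem 4 comes from diagonal dominance. Without it, the reduction reaches the full Chebyshev degree.

**Theorem 9.** Suppose that the procedure of Theorem 5 accepts every symmetric matrix with spectrum in $[0,2]$ and at most $(d+4)^2$ nonzeros per row. Then, with calls on such matrices of dimension $O(n)$, the reduction solves all $(d,n,\kappa)$-systems with
$$1\le\kappa\le c'\,P_{2\epsilon}(g)/L^6,$$
where $c'>0$ depends only on $d$.

Under the Krylov hypothesis, and for degrees up to $n$, the two architectures are thus optimal on different classes of operators, in the sense of (1). Chebyshev filters are optimal for general sparse symmetric matrices, and Cayley banks are optimal for graph Laplacians.

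## 4 Results for standard filters

The table lists both degrees for $\epsilon\le1/8$, $t\ge1$ and $0<w\le\lambda_0\le1$, with parameters such that the response is $N$-Lipschitz.

| Response | Chebyshev degree $P_\epsilon$ | Selectivity $Q_\epsilon$ |
|---|---|---|
| Heat kernel $e^{-t\lambda}$ | $\tilde\Theta(\sqrt t)$ | $O(L)$ |
| Band-pass $w^2/(w^2+(\lambda-\lambda_0)^2)$ | $\tilde\Theta(\sqrt{\lambda_0}/w)$ | $\tilde\Theta(\lambda_0/w)$ |
| Wave kernel $\cos(t\sqrt\lambda)$ | $\tilde\Theta(t)$ | $\tilde\Theta(t)$ |

These estimates are classical. The upper bounds follow from analyticity in Bernstein ellipses [20]. The lower bounds follow, respectively, from Markov's inequality, Bernstein's inequality, and counting sign changes.

The second row bears on the community detection experiment of [1]. Selecting a cluster of eigenvalues near zero requires a band with $w\asymp\lambda_0$, and this takes nearly linear time even when $\lambda_0$ is inverse polynomially small. Moving the same band to $\lambda_0=1$ makes it as hard as a sparse linear system of condition number about $1/w$, even on unweighted graphs. Both filters are rational of degree two, so the order of an ARMA filter can be a poor guide to its cost.

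## 5 Conclusion

We related the cost of a spectral graph filter to one quantity, its polynomial degree on the worst octave. Cayley banks achieve this cost. Any algorithm that improves on it polynomially, for even one family of responses with $Q\le n$ and at slightly finer accuracy, improves on Krylov iteration for sparse linear systems.

The reductions are unconditional, but the resulting time lower bounds are conditional. They concern worst-case graphs and count any preprocessing of the graph as part of the cost. The range $Q>n$, and unweighted graphs near the ends of the spectrum, are not classified here.

## Appendix A. Proof of Proposition 3

Call a smooth function $\chi$ a *cutoff* if $0\le\chi\le1$ and $\sup|\chi^{(k)}|\le(Ck^2)^k$ for some constant $C$ and all $k\ge1$. This is the Gevrey condition of order two. Steps, bumps and finite partitions of unity built from $e^{-1/t}$ satisfy it, and analytic changes of variable on compact sets preserve it.

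**Lemma 10.** Fix a cutoff $\chi$ on the circle, and a function $u$ that is real analytic near its support and takes values in $(-1,1)$ there. Let $p$ be a real polynomial of degree at most $q$, where $1\le q\le N^3$, with $|p|\le2$ on $[-1,1]$. Then $F=\chi\cdot(p\circ u)$ has Fourier coefficients $O(1)$, and it is within $N^{-3}$ of its Fourier sum of order $O(qL^2)$.

*Proof.* The Bernstein–Walsh inequality gives $|p(z)|\le2|z+\sqrt{z^2-1}|^q$, with the branch of modulus at least one. Near a compact subset of $(-1,1)$, this is at most $2(1+C|\mathrm{Im}\,z|)^q$. Hence $p\circ u=O(1)$ within complex distance $\Omega(1/q)$ of the support of $\chi$.

Cauchy's estimates and the Leibniz rule give $\sup|F^{(k)}|\le(C'qk^2)^k$. Therefore $|\hat F_j|\le(C'qk^2/|j|)^k$. Take $k=7L$ and $r=\lceil2C'qk^2\rceil$. The coefficients with $|j|>r$ have total modulus at most $2r2^{-k}\le N^{-3}$. Finally, $|\hat F_j|\le\sup|F|\le2$. ∎

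*Part (a).* Fix a nondecreasing cutoff $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[1.1,\infty)$. Put $h_j=1.1^j$, and let $J=O(L)$ be the first index with $h_J\ge1.1N^2$. The nonnegative windows
$$\sigma(h_j\lambda)-\sigma(h_{j-1}\lambda)\quad(2\le j\le J),\qquad 1-\sigma(h_J|\lambda|)$$
sum to $1-\sigma(1.1\lambda)$ on $[0,2]$, and this sum vanishes for $\lambda\ge1$. Add their reflections under $\lambda\mapsto2-\lambda$. One further window, supported in $[10/11,12/11]$, completes a partition of unity on $[0,2]$.

Each window has a local approximant to $g$ with error at most $\epsilon$:

- Window $j$ is supported in $[1/h_j,1.21/h_j]$, inside the octave $[0.9/h_j,1.3/h_j]$. Use a polynomial of degree $Q_\epsilon(g)$ on this octave, and the zoom $h_j$.
- For the middle window, use the octave $[0.8,1.2]$ and the zoom $1$.
- On the end window we have $|\lambda|\le N^{-2}$. Use the constant $g(0)$ and the zoom $h_J$.

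Treat the reflected windows in the same way, in the variable $2-\lambda$. The sum of the windowed approximants is within $\epsilon$ of $g$.

Now write each term in its own variable $\theta$, where $h\lambda=\tan(\theta/2)$. Only three pairs $(\chi,u)$ occur, so Lemma 10 applies with uniform constants. It replaces each term by a Cayley polynomial of order $O(Q_\epsilon(g)L^2)$. The additional error is $O(LN^{-3})\le\epsilon$.

*Part (b).* An octave with center $\lambda_0$ and half-length $\ell$ has $\min(\lambda_0,2-\lambda_0)\ge3\ell$. Its Bernstein ellipse of parameter $2$ has semi-axes $5\ell/4$ and $3\ell/4$. Inside this ellipse, both $\lambda$ and $2-\lambda$ lie in the sector $|\arg z|\le\pi/4$.

In that sector $2|\mathrm{Im}\,z|\le(1+|z|^2)/\sqrt2$, which gives $|\mathcal C(z)^{\pm1}|\le3$. Write each term of the bank as $c_j\mathcal C^j+\bar c_j\mathcal C^{-j}$. The bank then extends holomorphically to the ellipse with a bound $M=N^{O(1)}3^r$. Its Chebyshev truncation of degree $q$ has error at most $2M2^{-q}$ [20, Theorem 8.2]. This is at most $\epsilon$ for some $q=O(r+L)$. ∎

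## Appendix B. Proof of Theorem 4

We use the theorem of Spielman and Teng [5]. A symmetric diagonally dominant system with nonnegative diagonal and $s$ nonzeros can be solved to relative error $\delta$, in the energy norm, in expected time $s\log^{O(1)}s\,\log(1/\delta)$.

Let $\mathbf M$ be $\boldsymbol\Delta$ or $2\mathbf I-\boldsymbol\Delta$. In the unnormalized case, $h\mathbf M+\mathbf I$ is diagonally dominant. In the normalized case, so is
$$\mathbf D^{1/2}(h\mathbf M+\mathbf I)\mathbf D^{1/2}=h(\mathbf D\mp\mathbf W)+\mathbf D .$$
All these matrices have condition number $N^{O(1)}$. Hence the symmetric contraction $\mathbf Z=2(h\mathbf M+\mathbf I)^{-1}-\mathbf I$ can be applied to any fixed inverse polynomial accuracy in time $\tilde O(m)$.

Substituting $t=(1-z)/(1+z)$ gives $\mathcal C(t)=-i(1-iz)^2/(1+z^2)$. Therefore
$$\mathcal C(h\mathbf M)=-\frac i2(\mathbf I-i\mathbf Z)^2\sum_{k\ge0}\Big(\frac{\mathbf I-\mathbf Z^2}{2}\Big)^k .$$
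The series converges with ratio at most $1/2$, whatever the value of $h$. So $O(L)$ solves apply $\mathcal C(h\mathbf M)$ with accuracy $N^{-10}$.

Since $\mathcal C(h\mathbf M)$ is unitary, the error after $j\le N^4$ successive applications is at most $2jN^{-10}\|\mathbf f\|$. Summed over the bank, these errors are below $\epsilon\|\mathbf f\|$. The bank needs $O(Q_\epsilon(g)L^3)$ applications in total. ∎

## Appendix C. Proof of Theorem 5

We first prove a statement that does not mention graphs.

**Lemma 11.** For every $d$ there is $c>0$ with the following property. Let $G:[-3,3]\to[-1,1]$ be continuous, with $Q=\deg_\epsilon(G;[-1,1])\le N^3$. A *query* returns
$$G(u\mathbf I+t\mathbf H)\mathbf f\quad\text{with error at most }2c\epsilon L^{-4}\|\mathbf f\| .$$
Here $|u|+|t|\le5/2$, and $\mathbf H$ is symmetric of dimension $O(n)$, with $\|\mathbf H\|_\infty\le1$ and at most $d+3$ nonzeros per row. If $n\le N$ and $1\le\kappa\le cQ/L^4$, then $O(L^5)$ queries and $\tilde O(n)$ operations solve any $(d,n,\kappa)$-system to relative error $1/N$, with probability at least $1-1/N$.

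*Proof.* Note that $Q\ge L^4/c$. Put $\nabla_\tau G(u)=\frac12\big(G(u+\tau)-G(u-\tau)\big)$, and let $\tau_0=C_0L^2/Q$ for a large absolute constant $C_0$. Since $\tau_0=O(L^{-2})$, we may assume that $\tau_0\le1/(40L)$.

**Step 1: a large finite difference.** We claim that there are $\tau\in[\tau_0,2\tau_0]$ and $u_*\in[-1,1]$ with
$$|\nabla_\tau^{2L}G(u_*)|>\frac{\epsilon}{4\sqrt L}. \tag{2}$$
Write $b_j=4^{-L}\binom{2L}{L+j}$. Then $\sum_jb_j=1$, $b_0\ge1/(2\sqrt L)$, and
$$(-1)^L\nabla^{2L}_\tau G(u)=\sum_{|j|\le L}(-1)^jb_j\,G(u+2j\tau).$$

Suppose that the claim fails. Fix a probability density $\rho$ on $[1,2]$ that is a multiple of a cutoff. Average the last identity over $\tau=\tau_0s$ with $s\sim\rho$, and divide by $b_0$. This gives $|G-F|\le\epsilon/2$ on $[-1,1]$, where
$$F(u)=-\sum_{0<|j|\le L}(-1)^j\frac{b_j}{b_0}\int G(u+2j\tau_0s)\rho(s)\,ds .$$
Each integral is a convolution, so derivatives can be moved onto $\rho$. Hence $\sup|F^{(p)}|\le2\sqrt L\,(Cp^2/\tau_0)^p$.

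By Jackson's theorem [21], for $q\ge2p$ some polynomial of degree $q$ approximates $F$ on $[-1,1]$ within $(\pi/q)^p\sup|F^{(p)}|$. Take $p=2L$ and $q=Q-1$. For large $C_0$, the error is at most $2\sqrt L\,4^{-L}\le\epsilon/2$. Then $G$ has an $\epsilon$-approximant of degree $Q-1$, a contradiction.

**Step 2: a feature of constant size.** Put $w=1/(2L)$, so that $5\tau\le w/2$. For $0\le k\le2L$, define
$$I_k=\{u:|u-u_*|\le(2L-k)w\}\subset[-2,2],\qquad a_k=\max_{I_k}|\nabla_\tau^kG| .$$
Since $\tau\le w$, the sequence $a_k$ is nonincreasing. By (2),
$$1\ge a_0\ge\dots\ge a_{2L}>\frac{\epsilon}{4\sqrt L}\ge4^{-L}.$$
Consequently $a_{k+1}\ge a_k/2$ for some $k<2L$. Fix this $k$, set $\phi=\nabla_\tau^kG/a_k$, and let $u_1\in I_{k+1}$ attain $a_{k+1}$. Then
$$|\phi|\le1\ \text{ on }[u_1-w,u_1+w],\qquad|\phi(u_1+\tau)-\phi(u_1-\tau)|\ge1 .$$

At every point of $[u_1+2\tau,u_1+4\tau]$, the value of $\phi$ differs by at least $1/2$ from one of the two values $\phi(u_1\pm\tau)$. One choice $u_0\in\{u_1\pm\tau\}$ works on at least half of this interval. Define
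$$\psi(s)=1-\tfrac14\big(\phi(u_0+s)-\phi(u_0)\big)^2,\qquad|s|\le\frac1{4L}.$$
Then
$$\psi(0)=1,\qquad0\le\psi\le1,\qquad\psi\le\tfrac{15}{16}\ \text{ on a set }E\subset[\tau,5\tau]\text{ of measure at least }\tau. \tag{3}$$

The numbers $\tau,k,a_k,u_0,\phi(u_0)$ are all that we store about $G$. For $|t|\le1/(4L)$, we have
$$\phi(u_0\mathbf I+t\mathbf H)=\frac{1}{a_k2^k}\sum_{j=0}^k(-1)^j\binom kj\,G\big((u_0+(k-2j)\tau)\mathbf I+t\mathbf H\big).$$
Each term is a valid query, because $2+2L\tau+1/(4L)\le5/2$. So $k+1$ queries apply this operator with accuracy $\xi=8cL^{-7/2}$. The operator $\psi(t\mathbf H)$ has the form $\mathbf I-\mathbf X^2$, where $\mathbf X$ is a contraction that we can apply with accuracy $\xi/2$. Thus at most $4L$ queries apply $\psi(t\mathbf H)$ with accuracy $2\xi$.

**Step 3: projection on a kernel.** Suppose that all nonzero eigenvalues of $\mathbf H$ have modulus at least $20L\tau$. Let $\boldsymbol\Pi$ be the orthogonal projection on $\ker\mathbf H$.

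Draw $t$ with a uniform sign and with $\ln|t|$ uniform on $[\ln\tau,\ln\frac1{4L}]$. This interval has length at most $3L$, since $\tau\ge N^{-3}$. For a nonzero eigenvalue $x$, the set $E/|x|$ lies in $[\tau,\frac1{4L}]$. Therefore
$$\Pr(tx\in E)\ge\frac1{6L}\int_E\frac{ds}{s}\ge\frac1{30L}.$$
By (3), it follows that $\mathbb E\,\psi(tx)^2\le1-1/(480L)$.

Take $J=2400L^2$ independent samples $t_1,\dots,t_J$. Expanding a unit vector $\mathbf f$ in eigenvectors of $\mathbf H$ gives
$$\mathbb E\,\Big\|\prod_{j=1}^J\psi(t_j\mathbf H)\mathbf f-\boldsymbol\Pi\mathbf f\Big\|^2\le e^{-5L}\le N^{-5}.$$
By Markov's inequality, the norm is at most $1/N$ with probability at least $1-N^{-3}$.

Every exact factor is a contraction. So the query errors, however they are chosen, add at most $(1+2\xi)^J-1=O(cL^{-3/2})$. We conclude that $O(L^3)$ queries compute $\boldsymbol\Pi\mathbf f$ within
$$\zeta=\frac1{20L},$$
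except with probability $N^{-3}$.

**Step 4: a linear system as a kernel.** Let $\mathbf r$ be a unit vector and $\mathbf x=\mathbf A^{-1}\mathbf r$, so that $1\le\|\mathbf x\|\le\kappa$. Place the entries of $\mathbf r$, padded with zeros, at the leaves of a complete binary tree of depth $K$ with $O(n)$ nodes, where $1\le K\le L$. For a leaf $v$, let $\beta_v$ be its entry. For an internal node, let $\beta_v$ be the Euclidean norm of the entries below it.

Given $0<\sigma\le1$, consider the following homogeneous equations in a vector $\mathbf z$ and one unknown $y_v$ per node:
$$y_v-\frac{\beta_v}{\beta_{\mathrm{parent}(v)}}\,y_{\mathrm{parent}(v)}=0\quad(v\ne\mathrm{root}),\qquad \mathbf A\mathbf z-\sigma\,\mathbf y_{\mathrm{leaves}}=\mathbf 0 .$$
Here $0/0=0$, and $\mathbf y_{\mathrm{leaves}}$ omits the padding. The coefficient matrix $\mathbf B$ has entries of modulus at most one, and at most $d+3$ nonzeros per row and column. Its kernel is spanned by
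$$\mathbf v=\big((\beta_v)_v,\ \sigma\mathbf x\big),\qquad\|\mathbf v\|^2=K+1+\sigma^2\|\mathbf x\|^2 .$$

To bound the singular values of $\mathbf B$, delete the root column, and solve the resulting square system level by level with a unit right-hand side. The map from one level to the next is a contraction, since its columns have disjoint supports and norm at most one. Hence each level of the solution has norm at most $\sqrt K$. The whole solution has norm at most $K+\kappa(1+\sqrt K)\le3\kappa L$.

Restoring the column cannot decrease the singular values. So $\mathbf B$ has full row rank, and its singular values are at least $1/(3\kappa L)$. The matrix
$$\mathbf H=\frac1{d+3}\begin{pmatrix}\mathbf 0&\mathbf B^\top\\ \mathbf B&\mathbf 0\end{pmatrix}$$
is allowed in queries, and its kernel is spanned by $(\mathbf v,\mathbf 0)$. For small $c$, its other eigenvalues have modulus at least
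$$\frac{1}{3(d+3)\kappa L}\ \ge\ \frac{L^3}{3(d+3)cQ}\ \ge\ 20L\tau .$$
Step 3 therefore applies.

**Step 5: extraction and refinement.** Project the indicator vector of the root on $\ker\mathbf H$. The exact projection has root entry and $\mathbf z$-part
$$\alpha=\frac1{K+1+\sigma^2\|\mathbf x\|^2},\qquad\alpha\sigma\mathbf x .$$
Step 3 gives approximations $\tilde\alpha$ and $\tilde{\mathbf z}$, each within $\zeta$. Compute them for $\sigma=2^{-j}$ with $0\le j\le\lceil\log_2\kappa\rceil$, and keep the largest $\sigma$ for which $\tilde\alpha\ge1/(4L)$. Such a value exists, because the smallest $\sigma$ has $\alpha\ge1/(L+2)$.

The chosen value satisfies $\sigma\|\mathbf x\|\ge1$. This is clear if $\sigma=1$. Otherwise $2\sigma$ was rejected, which forces $K+1+4\sigma^2\|\mathbf x\|^2>3L$. It follows that
$$\Big\|\frac{\tilde{\mathbf z}}{\sigma\tilde\alpha}-\mathbf x\Big\|\le\frac{\zeta(1+\sigma\|\mathbf x\|)}{\sigma\tilde\alpha}\le8L\zeta\|\mathbf x\|<\tfrac12\|\mathbf x\| .$$

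Thus $O(L^4)$ queries solve the system with relative error $1/2$, for any right-hand side. Start from the zero vector, apply this procedure to the current residual, and add the correction. Each round halves the error, so $L$ rounds reach relative error $1/N$. There are $O(L^2)$ projections in all, each with fresh randomness, so the failure probability is $O(L^2N^{-3})\le1/N$. ∎

**Realizing the queries on graphs.** Choose an octave $I$ that attains $Q_\epsilon(g)$. Let $\lambda_0$ be its center, $\ell$ its half-length, and $\eta_I=1-|1-\lambda_0|-\ell\ge2\ell$ its distance from $\{0,2\}$. Apply Lemma 11 to $G(u)=g(\lambda_0+\ell u)$.

A query asks for $g(\mathbf I-\mathbf R)\mathbf f$, where $\mathbf R=(1-\lambda_0-\ell u)\mathbf I-\ell t\mathbf H$. This matrix is symmetric, has at most $d+4$ nonzeros per row, and satisfies
$$\|\mathbf R\|_\infty\le|1-\lambda_0|+\tfrac52\ell\le1-\eta_I/4 . \tag{4}$$

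We will use the following inequality, valid for symmetric $\mathbf X,\mathbf Y$ with spectra in $[0,2]$ and any $\mathbf V$:
$$\|g(\mathbf X)\mathbf V-\mathbf Vg(\mathbf Y)\|_F\le N\|\mathbf X\mathbf V-\mathbf V\mathbf Y\|_F . \tag{5}$$
It holds entry by entry in the eigenbases of $\mathbf X$ and $\mathbf Y$. Round the entries of $\mathbf R$ toward zero to multiples of $N^{-4}$. By (5), this changes $g(\mathbf I-\mathbf R)$ by $O(\sqrt nN^{-3})\le c\epsilon/L^4$.

Now form a bipartite graph on the triples $(v,a,s)$, where $v$ is an index of $\mathbf R$, $a\in\{0,1\}$ and $s=\pm1$. It has two kinds of edges, and the weights of parallel edges are added.

1. For each ordered pair $(v,v')$ with $R_{vv'}\ne0$ and each $s$, join $(v,0,s)$ to $(v',1,s\operatorname{sign}R_{vv'})$ with weight $|R_{vv'}|$.
2. For all $v,s,s'$, join $(v,0,s)$ to $(v,1,s')$ with weight $\frac12\big(1-\sum_{v'}|R_{vv'}|\big)$.

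Every vertex has weighted degree one and at most $d+6$ neighbors. Every edge has weight at least $N^{-4}/2$.

Define an isometry by $(\mathbf E\mathbf f)(v,a,s)=sf_v/2$. On such signals, edges of the first kind act as $\mathbf R$, and the contributions of edges of the second kind cancel. Hence $\mathbf W\mathbf E=\mathbf E\mathbf R$, and
$$g(\mathbf I-\mathbf R)\mathbf f=\mathbf E^\top g(\boldsymbol\Delta)\mathbf E\mathbf f . \tag{6}$$
One call with accuracy $c\epsilon/L^4$ therefore answers one query. This proves Theorem 5. ∎

## Appendix D. Proofs of Corollaries 6 and 7

A randomized procedure of accuracy $\epsilon'$ can be made reliable enough for Theorem 5. Run it $O(L)$ times, and return an output that is within $2\epsilon'\|\mathbf f\|$ of more than half of the outputs. The accuracy becomes $3\epsilon'$, and the failure probability is at most $1/N$.

*The hypothesis implies (1).* Take $d'=d+6$ and write $Q=Q_\epsilon(g)\le n$. If $Q\le n^\delta$, then (1) holds because the output must be written.

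Otherwise, put $\kappa=cQ/L^4$. Choose $n'=\Theta(n)$ so that the graphs of Theorem 5, for systems of dimension $n'$, have at most $n$ vertices. For large $n$, we have $1\le\kappa\le n'$ and $3\epsilon/\log^5n\le c\epsilon/L^4$. Hence
$$S_d(n',\kappa)=\tilde O\big(n+T_{d'}(g,n,\epsilon/\log^5n)\big).$$
The hypothesis, used with $\delta/2$, gives (1).

*Statement (1) implies the hypothesis.* For $k\ge6$, let $g_k(\lambda)=1/(1+k^2(\lambda-1)^2)$. This function is $k$-Lipschitz, so $Q_{1/8}(g_k)=O(k)$ by Jackson's theorem. It drops by $1/2$ between $1$ and $1+1/k$. Bernstein's inequality on the octave $[2/3,4/3]$ therefore gives $Q_{1/8}(g_k)=\Omega(k)$.

For a graph with at most $d'$ neighbors per vertex, put
$$\mathbf A=\frac1{\sqrt2}\begin{pmatrix}\mathbf I/k&\boldsymbol\Delta-\mathbf I\\ \boldsymbol\Delta-\mathbf I&-\mathbf I/k\end{pmatrix}.$$
Its square is block diagonal, with both blocks equal to $\frac12\big(k^{-2}\mathbf I+(\boldsymbol\Delta-\mathbf I)^2\big)$. Hence $\|\mathbf A\|\le1$ and $\|\mathbf A^{-1}\|\le\sqrt2k$, and the upper left block of $\mathbf A^{-1}$ is $\sqrt2k\,g_k(\boldsymbol\Delta)$. One solve thus applies $g_k$:
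$$T_{d'}(g_k,\lfloor n/2\rfloor,1/n)\le S_{d'+2}(n,\sqrt2k)+O(n).$$
Given $\kappa\le n$, take $k$ to be a small constant multiple of $\kappa$, and apply (1) with $\epsilon=1/8$ and $\delta/2$. This yields $S_{d'+2}(n,\kappa)\ge n^{1-\delta}\kappa$ for large $n$. If that choice gives $k<6$, then $\kappa$ is bounded and the inequality is trivial.

*Corollary 7.* Apply Theorem 5 to $g_N$ with $\epsilon=1/N$, where $N$ is a large constant multiple of $\lceil(n\kappa)^{2/\gamma}\rceil$. Then $\kappa\le cN^\gamma/L^4$ and $3N^{-2}\le c\epsilon/L^4$, and the graphs have at most $N$ vertices. Since $L=O(\log(2n\kappa))$, the bound follows. ∎

## Appendix E. Proof of Theorem 8

Apply Lemma 11 on the given octave. It remains to realize a matrix $\mathbf R$ satisfying (4) by an unweighted graph. We replace each real entry by a small integer matrix that has this entry as an approximate eigenvalue, with a common eigenvector.

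Put $p=4L$. Let $\mathbf U$ be the $(p+1)\times(p+1)$ matrix with columns $\mathbf e_j-2\mathbf e_{j+1}$ for $0\le j<p$, and last column $\mathbf e_p$. Let $\mathbf a$ be the unit vector proportional to $(2^{-j})_{j=0}^p$. Then $\mathbf U$ is invertible, and $\mathbf U^\top\mathbf a$ is a multiple of $\mathbf e_p$ of norm at most $N^{-4}$.

For real $y$, define
$$\mathbf Y(y)=\mathbf U\,\operatorname{round}\big(y\,\mathbf U^{-1}\mathbf U^{-\top}\big)\,\mathbf U^\top,$$
where rounding is entrywise to the nearest integer. This is a symmetric integer matrix, and $\mathbf Y(0)=\mathbf 0$. It equals $y\mathbf I+\mathbf U\mathbf F\mathbf U^\top$, where $\mathbf F$ has entries of modulus at most $1/2$. Hence the entries of $\mathbf Y(y)-y\mathbf I$ have modulus at most $9/2$, and
$$\|\mathbf Y(y)\mathbf a-y\mathbf a\|=O(\sqrt L\,N^{-4}). \tag{7}$$

Let $q=\lceil18(d+4)(p+1)/\eta\rceil$, and let $\hat{\mathbf R}$ be the symmetric block matrix with blocks $\mathbf Y(qR_{vv'})/q$. By (4),
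$$\|\hat{\mathbf R}\|_\infty\le1-\frac\eta4+\frac{9(d+4)(p+1)}{2q}\le1 .$$
Apply (5) and (7) with the isometry $\mathbf V=\mathbf I\otimes\mathbf a$. This gives
$$\|\mathbf V^\top g(\mathbf I-\hat{\mathbf R})\mathbf V-g(\mathbf I-\mathbf R)\|=O(\sqrt{nL}\,N^{-3})\le c\epsilon/L^4 .$$

Construct the bipartite graph of Appendix C for $\hat{\mathbf R}$, without further rounding. It has $O(nL)$ vertices and unit weighted degrees, and all its weights are multiples of $1/(2q)$. Replace each vertex by $2q$ copies. Replace each edge of weight $j/(2q)$ by $j$ disjoint perfect matchings between the two sets of copies, for example $j$ cyclic shifts.

The result is simple, unweighted and $2q$-regular, with $O(nL^2/\eta)$ vertices. On signals that are constant on each set of copies, its normalized Laplacian acts as the Laplacian of the weighted graph. Together with (6), this shows that one call answers one query. Each graph can be built in time $\tilde O(n/\eta^2)$. ∎

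## Appendix F. Proof of Theorem 9

For $|u|\le3$, define $G_-(u)=g(u^2/5)$ and $G_+(u)=g(2-u^2/5)$. Let
$$q=\max\big\{Q_\epsilon(g),\ \deg_\epsilon(G_-;[-1,1]),\ \deg_\epsilon(G_+;[-1,1])\big\}.$$
By Jackson's theorem, $q\le N^3$.

A query to $G_-$ or $G_+$ applies $g$ to $(u\mathbf I+t\mathbf H)^2/5$ or to $2\mathbf I-(u\mathbf I+t\mathbf H)^2/5$. Both matrices have spectrum in $[0,2]$ and at most $(d+4)^2$ nonzeros per row. The matrices $\mathbf I-\mathbf R$ that arise from octaves are also admissible. Applying Lemma 11 to the function that attains the maximum, we can solve all systems with $\kappa\le cq/L^4$.

It remains to show that $P_{2\epsilon}(g)=O(qL^2)$. Put $\lambda=1-\cos\theta$, and cover the circle by the following fixed open sets, each with an analytic function $u$ taking values in $(-1,1)$:

- the arc where $\lambda<1/5$, with $u=\sqrt{10}\sin(\theta/2)$;
- the arc where $\lambda>9/5$, with $u=\sqrt{10}\cos(\theta/2)$;
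- the preimages of finitely many octave interiors that cover $[1/5,9/5]$, with $u$ the affine coordinate of the octave.

On each set, $g(1-\cos\theta)$ is within $\epsilon$ of a polynomial in $u$ of degree at most $q$ that is bounded by $2$ on $[-1,1]$. Take a subordinate partition of unity made of cutoffs, and apply Lemma 10 to each term. We obtain a trigonometric polynomial of order $O(qL^2)$ within $\epsilon+O(N^{-3})\le2\epsilon$ of $g(1-\cos\theta)$.

Since $g(1-\cos\theta)$ is even, the even part of this trigonometric polynomial satisfies the same error bound. That even part is an algebraic polynomial in $\lambda$ of degree $O(qL^2)$. ∎
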